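# Omniprediction for Proper Losses from Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which summaries of a labeled dataset are needed to combine $K$ base predictors into one forecast that is within $\epsilon$ of each of them under every proper loss. For a single loss, $K$ averages are enough. Existing omniprediction methods match the sample complexity of this simpler problem, but they query the data adaptively. We determine the cost of giving up that adaptivity. If the averages must be chosen in advance and $K\ge 1/\epsilon$, the number required is $K^{\Theta(\log(1/\epsilon))}$. The lower bound allows arbitrary statistics, exact population values, and randomized predictors. The upper bound is attained by contingency tables of $O(\log(1/\epsilon))$ predictors at a time. We obtain the same rate for the sample complexity of non-interactive, locally private omniprediction. The main step is an optimal lower bound on the approximate degree of searching a sorted list.

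## 1 Introduction

Forecasts are commonly compared and combined through summary statistics. A leaderboard records the average loss of each model, and the classical rule for pooling forecasts under squared error needs only their error covariances (Bates and Granger, 1969). Such summaries can be agreed upon before any data are seen. They can then be computed by whoever holds the outcomes and added up across sites.

A forecast that serves many decision makers must do well under many losses. This is the goal of omniprediction, introduced by Gopalan et al. (2022). For binary outcomes it requires essentially no more samples than minimizing one loss. Okoroafor et al. (2025) showed this with randomized predictors. Gibbs and Tibshirani (2025) gave an unrandomized method for proper losses, and Noarov and Roth (2026) did so for more general losses. With three or more classes the two problems have different sample complexities (Rivkin et al., 2026).

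Our starting point is the ensembling view of Gibbs and Tibshirani. They fit one base predictor for each weighted 0-1 loss and then reconcile the conflicting recommendations. For two base predictors, their rule can be read off the joint table of the two predictions and the outcome. For more, they merge predictors in rounds, and the tables used in one round depend on the results of the previous round. This suggests a question that does not appear to have been studied: *can the ensemble be computed from a short list of averages that is fixed in advance?*

We show that it cannot, and we find the length that the list must have. With $K\ge1/\epsilon$ base predictors, it is necessary and sufficient to use
$$K^{\Theta(\log(1/\epsilon))}$$
averages. We also show that the best worst-case error obtainable from all $k$-way tables is $e^{-\Theta(k)}$. Finally, if each data point is held by a separate party who sends one $B$-bit message, the number of parties must be $(K/B)^{\Omega(\log(1/\epsilon))}$. Thus omniprediction and loss minimization differ sharply even for binary outcomes, once adaptivity is removed.

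In the terminology of Kearns (1998), our question concerns non-adaptive statistical queries. The closest earlier results separate adaptive from non-adaptive queries for learning under a single loss (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020). Those separations need very large function classes, since one query per function always suffices for a single loss. Here the lower bound exceeds every fixed polynomial in the size of the class and $1/\epsilon$.

The proof connects omniprediction to ordered search, the problem of locating the last one in a sorted string of $w$ bits. Quantum algorithms need $\Omega(\log w)$ queries for this task (Ambainis, 1999; Høyer et al., 2002). We need the stronger statement that bounded polynomials require degree $\Omega(\log w)$. The best earlier bound that we know of is $\Omega(\log w/(\log\log w)^2)$, due to Bun and Voronova (2023), who built on Buhrman and de Wolf (1999). We prove the optimal bound.

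Section 2 records what can be done for one loss or with adaptivity, and Section 3 gives the upper bound. Section 4 develops the connection to ordered search, and Section 5 derives the lower bounds. Proofs omitted from the text are in the appendix.

**Notation:** Let $X\in\mathcal X=\{0,1\}^K$ collect the base predictions, let $Y\in\{0,1\}$ be the outcome, and let $P$ be their joint distribution. A forecaster that reports finitely many probability values fits this setting through its threshold indicators. A predictor $p$ assigns to each $x$ a possibly random value in $[0,1]$. For $\theta\in[0,1)$, the weighted 0-1 loss is
$$\ell_\theta(p,y)=\theta\,\mathbf 1\{p>\theta,\,y=0\}+(1-\theta)\,\mathbf 1\{p\le\theta,\,y=1\}.$$
It satisfies
$$\ell_\theta(p,y)-\ell_\theta(x_j,y)=(\theta-y)\big(\mathbf 1\{p>\theta\}-x_j\big).\tag{1.1}$$
We call the expectation of (1.1) the regret to $X_j$ at $\theta$. The omniprediction error is
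$$\mathrm{OE}_P(p)=\sup_{\theta\in[0,1)}\max_{j\le K}\ \mathbb E_P[\ell_\theta(p(X),Y)-\ell_\theta(X_j,Y)].$$
Each $\ell_\theta$ is proper. Conversely, every left-continuous proper loss with values in $[0,1]$ is, up to a function of $y$, a mixture of the $\ell_\theta$ with total weight at most two (Ehm et al., 2016). So $\mathrm{OE}_P(p)\le\epsilon$ gives regret at most $2\epsilon$ for all such losses. For a signed measure $\Psi$ on a finite set, we write $\Psi(g)=\sum_x\Psi(x)g(x)$ and $\|\Psi\|_1=\sum_x|\Psi(x)|$.

## 2 Comparison to single-loss selection and adaptive ensembling

A *statistic* is any function $\phi:\mathcal X\times\{0,1\}\to\mathbb R$. We call a list $\phi_1,\dots,\phi_M$ *$\epsilon$-sufficient* if some rule maps $(\mathbb E_P\phi_1,\dots,\mathbb E_P\phi_M)$ to a predictor $p$ with $\mathrm{OE}_P(p)\le\epsilon$, for every $P$. No computational limit is placed on the rule.

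For a single loss, $K$ statistics identify the best base predictor. By (1.1), the $2K$ probabilities $P(X_j=1,Y=y)$ even identify the best base predictor for every $\theta$ at once. The difficulty lies in expressing these recommendations as one forecast, because the decisions $\mathbf 1\{p>\theta\}$ must be nonincreasing in $\theta$.

Adaptivity resolves this cheaply. After selecting $m=\Theta(1/\epsilon)$ base predictors, the direct ensembling method of Gibbs and Tibshirani (2025, Section 5.2) runs $\log_2m$ rounds of merges. Each round uses $O(m^2)$ averages of the form
$$\mathbb E\big[(\theta-Y)\mathbf 1\{\hat p_h(X)>\theta_h,\ \hat p_l(X)\le\theta_l\}\big],$$
where $\hat p_h$ and $\hat p_l$ come from the previous round. Their analysis shows that errors of size $\tau$ in these averages cost at most $2\tau$ per round. Hence $2K+\tilde O(\epsilon^{-2})$ adaptively chosen statistics are enough.

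## 3 Omniprediction via low-order tables

The *tables of order $k$* are the probabilities $P(X_S=a,Y=y)$ for all $|S|\le k$, $a\in\{0,1\}^S$ and $y\in\{0,1\}$. They have at most $2(2K+1)^k$ entries.

To use them, we revisit the two-player game of Gibbs and Tibshirani (2025, Section 5.1). One player chooses weights $q$ on the thresholds $\theta_i=(i-1/2)/m$. The other sees a recommendation $z_i\in\{0,1\}$ for each threshold and issues a forecast. Their optimal response depends on all $m$ recommendations, so its regret cannot in general be computed from low-order tables. Algorithm 1 gives a response whose regret can. Its analysis uses the random-pivot accounting of Ailon et al. (2008) and Ailon and Mohri (2008).

> **Algorithm 1: Random-pivot response**
>
> **Data:** weights $q$, bits $z_1,\dots,z_m$, depth $k$.
>
> 1. Set $A=\{1,\dots,m\}$.
> 2. Repeat $k$ times, stopping early if $q(A)=0$:
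>    - Draw $u\in A$ with probability $q_u/q(A)$.
>    - If $z_u=1$, set $a_i=1$ for all $i\in A$ with $i\le u$.
>    - If $z_u=0$, set $a_i=0$ for all $i\in A$ with $i\ge u$.
>    - Remove the assigned indices from $A$.
> 3. Set $a_i=0$ for the remaining $i\in A$, and return $p=\frac1m\sum_ia_i$.

**Lemma 1.** *For all $q$, $z$ and $y$, the output of Algorithm 1 satisfies*
$$\mathbb E\sum_{i=1}^mq_i(\theta_i-y)\big(\mathbf 1\{p>\theta_i\}-z_i\big)\le(3/4)^k.$$

*Proof.* The indices with $a_i=1$ form an initial segment, so $\mathbf 1\{p>\theta_i\}=a_i$.

Consider one iteration. A nonzero term arises only from a pair $i<j$ in $A$ with $z_i=0$ and $z_j=1$, one member of which is the pivot. Pivot $j$ contributes $q_i(\theta_i-y)$, and pivot $i$ contributes $-q_j(\theta_j-y)$. The expected contribution of the pair is therefore $q_iq_j(\theta_i-\theta_j)/q(A)\le0$.

The indices left at step 3 contribute at most their total weight. Draw each pivot by inverting its distribution function at a uniform variable $U$. The next active set then has weight at most $\max\{U,1-U\}\,q(A)$, which has mean $\frac34q(A)$. $\square$

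Algorithm 1 is a mixture of decision trees of depth $k$, and the tables determine the regret of every such tree. Optimizing over these mixtures gives the following result.

**Theorem 1.** *Fix $k,m\ge1$ and $\tau\ge0$. From estimates of the tables of order $k$ with error at most $\tau$ in each entry, one can compute a randomized predictor $p$ with*
$$\mathrm{OE}_P(p)\le(3/4)^k+2^{k+2}\tau+\frac1{2m}.$$

## 4 Reduction of ordered search to omniprediction

For $0\le t\le w$, let $s_t\in\{0,1\}^w$ consist of $t$ ones followed by zeros. Our hard distributions involve $w$ users with nearly equal thresholds. Most of the time their base predictions form a sorted string $s_t$ and are Bayes optimal, so the ensemble has to locate $t$. On the rare remaining inputs, a gain for one user is almost exactly a loss for another. The ensemble thus has no slack with which to absorb an effect that its statistics cannot see.

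To make this precise, define
$$\gamma=\frac1{24w^2},\qquad\eta=\frac\gamma4,\qquad\pi_t=\frac12+t\gamma,\qquad\Theta_i=\Big[\pi_{i-1}+\frac\gamma4,\ \pi_i-\frac\gamma4\Big].$$
Let $\lambda$ be the probability vector with $\lambda_0=\lambda_w=1/(2w)$ and $\lambda_t=1/w$ otherwise.

**Lemma 2.** *Let $Z=(Z_1,\dots,Z_w)$ be $w$ of the base predictors. For each $t$, let $\nu_t$ be a distribution on $\mathcal X$ under which $Z=s_t$. Suppose that a signed measure $\Psi$ on $\mathcal X$ satisfies*
$$\Big\|\Psi-\sum_{t=0}^w(-1)^t\lambda_t\nu_t\Big\|_1\le\frac12,\qquad\Psi(1)=\Psi(Z_1)=\dots=\Psi(Z_w)=0.\tag{4.1}$$
*Then there are distributions $P^+$ and $P^-$ with the same $X$-marginal such that*
$$P^+(x,y)-P^-(x,y)=\eta(2y-1)\Psi(x),\tag{4.2}$$
*and every predictor $p$ satisfies*
$$\max\{\mathrm{OE}_{P^+}(p),\mathrm{OE}_{P^-}(p)\}\ge\frac1{1536w^3}.$$
*More precisely, fix any probability measures $\mu_i$ on $\Theta_i$. Then for some $i$, under one of the two distributions, the regret of $p$ to $Z_i$ for the loss $\int\ell_\theta\,d\mu_i(\theta)$ is at least $1/(1536w^3)$.*

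We want $\Psi$ to be invisible to all polynomials of low degree. By duality, this amounts to showing that a bounded polynomial of low degree cannot oscillate along the sorted strings.

**Theorem 2.** *Let $w$ be a power of $81$. Let $h$ be a real polynomial of degree at most $k$ with $|h|\le1$ on $\{0,1\}^w$. Then*
$$\sum_{t=1}^w|h(s_t)-h(s_{t-1})|\le3^{10k}\sqrt w.$$

Suppose that $h(s_t)$ is within $2/3$ of $(-1)^t$ for all $t$, or within $2/3$ of the $\pm1$-valued parity of the binary digits of $t$. The left side is then $\Omega(w)$, so $k=\Omega(\log w)$. Binary search shows that this order is optimal.

For the proof, we construct one bounded, complex random input at which every partial derivative of $h$ retains a noticeable fraction of its value at the corresponding sorted string. The input is generated down a tree by a stopped analytic martingale, a standard object in complex Banach space theory (see Garling, 1988). The mean value property reduces each derivative to a polynomial in only $O(\log w)$ variables.

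**Lemma 3.** *Let $k\ge1$ and $w=3^{24k}$. There is a signed measure $\psi$ on $\{0,1\}^w$ that annihilates all polynomials of degree at most $k$ and satisfies*
$$\Big\|\psi-\sum_{t=0}^w(-1)^t\lambda_t\delta_{s_t}\Big\|_1\le\frac14.$$

*Proof.* Let $\Lambda=\sum_t(-1)^t\lambda_t\delta_{s_t}$, so that
$$\Lambda(h)=\frac1{2w}\sum_{t=1}^w(-1)^t\big(h(s_t)-h(s_{t-1})\big).$$
Give the polynomials of degree at most $k$ the supremum norm on $\{0,1\}^w$. By Theorem 2, $\Lambda$ has norm at most $3^{10k}/(2\cdot3^{12k})\le1/4$ on this space. By the Hahn–Banach theorem, it agrees there with a signed measure $\beta$ with $\|\beta\|_1\le1/4$. Take $\psi=\Lambda-\beta$. $\square$

## 5 Lower bounds for non-adaptive omniprediction

### 5.1 Warm-up: low-order tables

The previous two sections already determine the value of $k$-way information up to the constant in the exponent.

**Proposition 1.** *The tables of order $k\ge1$ are $\epsilon$-sufficient for every $\epsilon>(3/4)^k$. If $K\ge3^{24k}$, they are not $3^{-79k}$-sufficient.*

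*Proof.* The first claim is Theorem 1 with $\tau=0$ and $m$ large. For the second, let $w=3^{24k}$ and set all but $w$ base predictors to zero. Apply Lemma 2 with $\nu_t=\delta_{s_t}$ and $\Psi=\psi$. Each indicator $\mathbf 1\{x_S=a\}$ with $|S|\le k$ has degree at most $k$, so $P^+$ and $P^-$ have the same tables by (4.2). Finally, $1/(1536w^3)>3^{-79k}$. $\square$

### 5.2 General case

A statistic of high degree could distinguish the two distributions above. To rule this out, we hide the $w$ relevant predictors among many irrelevant ones. The construction is the pattern matrix of Sherstov (2011).

Fix $k\ge1$, let $w=3^{24k}$, and let $b\ge1$ be an integer with $2wb\le K$. Let $\Omega=\{\pm1\}^{w\times b}$. We embed $\Omega$ in $\mathcal X$ by using the $2wb$ bits $(1\pm\omega_{ij})/2$ as base predictors and setting any others to zero.

A *key* $J$ selects a column $j_i$ and a sign $e_i$ in each row $i$. It determines
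$$Z^J_i(\omega)=\frac{1+e_i\omega_{ij_i}}2,\qquad\Psi_J(\omega)=2^{w-wb}\,\psi(Z^J(\omega)).$$
Let $\nu_t$ be uniform on $\{Z^J=s_t\}$. By Lemma 3, $\Psi_J$ satisfies (4.1), with $1/4$ in place of $1/2$. Below, norms and Fourier coefficients of functions on $\Omega$ refer to the uniform distribution.

**Lemma 4.** *For a uniformly random key $J$ and any $\phi:\Omega\to\mathbb R$,*
$$\mathbb E_J\big[\Psi_J(\phi)^2\big]\le2\sum_{|S|>k}b^{-|S|}\hat\phi(S)^2.$$

Thus a short list of statistics is almost blind to $\Psi_J$ for most keys. A small correction to $\Psi_J$ makes it exactly blind, which gives our main result.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following hold for all $0<\epsilon\le3^{-79}$ and $K\ge1/\epsilon$.*

1. *Some list of at most $K^{C\log(1/\epsilon)}$ statistics is $\epsilon$-sufficient.*
2. *No list of at most $K^{c\log(1/\epsilon)}$ statistics is $\epsilon$-sufficient. For any such list, there are two distributions with the same $X$-marginal and the same expected statistics such that no predictor has error at most $\epsilon$ under both.*

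### 5.3 One-round protocols

Now suppose that $n$ parties each hold one independent draw from $P$. In a *one-round protocol*, they simultaneously send messages to a server, which outputs a predictor. Shared randomness is allowed. Given that randomness, party $r$ draws its message $o$ from a density $Q_r(o\mid x,y)$ with respect to some base measure.

We say that the protocol has *budget $B$* if, for every $r$ and every value of the shared randomness,
$$\int\max_{x,y}Q_r(o\mid x,y)\,do\le2^B.$$
This covers $B$-bit messages. It also covers $\alpha$-local differential privacy whenever $e^\alpha\le2^B$, since then $Q_r(o\mid x,y)\le e^\alpha Q_r(o\mid x',y')$ for all pairs of inputs. The protocol *succeeds* if, for every $P$, its output has error at most $\epsilon$ with probability at least $2/3$.

**Theorem 4.** *There are universal constants $c,C>0$ such that the following hold for all $0<\epsilon\le3^{-79}$ and all integers $B\ge1$ with $K/B\ge1/\epsilon$.*

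1. *Every successful one-round protocol with budget $B$ has $n\ge(K/B)^{c\log(1/\epsilon)}$.*
2. *There is a successful one-round protocol with $B$-bit messages and $n\le(K/B)^{C\log(1/\epsilon)}\log K$. There is also a $1$-locally private one with $n\le K^{C\log(1/\epsilon)}$.*

By comparison, estimating the $K$ values of a single loss takes $O(K\epsilon^{-2}\log K)$ private one-bit messages in one round. With interaction, the statistics in Section 2 give omniprediction from $K\log K\cdot\mathrm{poly}(1/\epsilon)$ such messages.

## 6 Discussion

The adaptivity in existing omniprediction methods is necessary. Without it, the number of averages required rises from linear in $K$ to $K^{\Theta(\log(1/\epsilon))}$. Up to the constant in the exponent, no choice of statistics improves on ordinary contingency tables.

We have not optimized the constants, and the lower bounds say little about the practical performance of pairwise methods. Three questions remain open:

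- Can an unrandomized predictor attain the upper bound?
- Are $\mathrm{poly}(K,1/\epsilon)$ statistics enough in a constant number of rounds?
- What changes if the distribution of $X$ is known before the statistics are chosen? Theorem 3 allows it to be revealed only afterwards.

### 6.1 Extensions to weaker targets

The last statement of Lemma 2 extends the lower bounds to two less demanding goals.

First, they do not rely on discontinuous losses. If $\mu_i$ is uniform on $\Theta_i$, then $(\gamma/2)\int\ell_\theta\,d\mu_i(\theta)$ is a proper loss that is $1$-Lipschitz in the prediction. Lemma 2 gives regret at least $\gamma/(3072w^3)$ for one of these losses, which is still an inverse polynomial in $w$. So the lower bounds hold for $1$-Lipschitz proper losses, with different constants.

Second, they hold for the ensembling problem of Gibbs and Tibshirani. There, each of $m\ge1/\epsilon$ base predictors is attached to one grid threshold and serves as a competitor only at that threshold. The proof of Theorem 3 uses $w\le\epsilon^{-1/3}\le m^{1/3}$. Each $\Theta_i$ therefore contains at least $\lfloor m/(48w^2)\rfloor\ge2b$ grid points, where $b=\lfloor m^{1/4}\rfloor$. Attach the $2b$ predictors of row $i$ to such points, and let $\mu_i$ be the point mass at the threshold attached to $Z_i^J$. The same proof shows that $m^{\Omega(\log(1/\epsilon))}$ statistics are needed.

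## References

N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 2008.

N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.

A. Ambainis. A better lower bound for quantum algorithms searching an ordered list. *FOCS*, 1999.

J. M. Bates and C. W. J. Granger. The combination of forecasts. *Operational Research Quarterly*, 1969.

H. Buhrman and R. de Wolf. A lower bound for quantum search of an ordered list. *Information Processing Letters*, 1999.

M. Bun and N. Voronova. Approximate degree lower bounds for oracle identification problems. *TQC*, 2023.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

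W. Ehm, T. Gneiting, A. Jordan, and F. Krüger. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 2016.

D. J. H. Garling. On martingales with values in a complex Banach space. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1988.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

P. Høyer, J. Neerbek, and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica*, 2002.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

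M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

J. Rivkin, P. Okoroafor, and M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.

## A Proofs for Section 3

*Proof of Theorem 1.* Let $\mathcal T$ be the finite set of decision trees on $\mathcal X$ with depth at most $k$ and leaf values in $\{0,1/m,\dots,1\}$. For each $i$, let $j(i)$ index a best base predictor for $\ell_{\theta_i}$ under $P$.

Run Algorithm 1 with $z_i=x_{j(i)}$. Once its uniform variables are fixed, it is a tree in $\mathcal T$. By Lemma 1, for every $q$ some mixture of trees has $q$-weighted regret at most $(3/4)^k$. The minimax theorem then gives one mixture whose regret to $X_{j(i)}$ at $\theta_i$ is at most $(3/4)^k$ for all $i$. By the choice of $j(i)$, the same bound holds against every $X_j$.

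For any event $E$ determined by $X$,
$$\mathbb E[(\theta-Y)\mathbf 1_E]=\theta P(E,Y=0)-(1-\theta)P(E,Y=1).$$
A tree has at most $2^k$ leaves. So, by (1.1), the estimated tables give the regret of any mixture to any $X_j$ within $(2^k+1)\tau$.

Choose the mixture that minimizes the largest estimated regret over all pairs $(\theta_i,j)$. This is a linear program. The true regret of its solution on the grid is at most
$$(3/4)^k+2(2^k+1)\tau\le(3/4)^k+2^{k+2}\tau.$$

Finally, if $\theta\in[(i-1)/m,i/m)$, then $\mathbf 1\{p>\theta\}=\mathbf 1\{p>\theta_i\}$. By (1.1), the regrets at $\theta$ and $\theta_i$ differ by at most $|\theta-\theta_i|\le1/(2m)$. $\square$

## B Proofs for Section 4

*Proof of Lemma 2.* By (4.1), $\|\Psi\|_1\le3/2$, and so $\kappa:=1-\eta\|\Psi\|_1\ge1/2$. For $\sigma=\pm1$, define
$$P^\sigma(x,y)=\kappa\sum_{t=0}^w\lambda_t\nu_t(x)\,\pi_t^{\,y}(1-\pi_t)^{1-y}+\frac\eta2\Big(|\Psi(x)|+\sigma(2y-1)\Psi(x)\Big).$$
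These are probability distributions with a common $X$-marginal, and they satisfy (4.2).

Fix $p$ and write $a_\theta(x)=\mathbb P(p(x)>\theta)$. By (1.1) and $\Psi(Z_i)=0$, the regret to $Z_i$ at $\theta$ under $P^\sigma$ equals
$$\kappa\sum_t\lambda_t(\theta-\pi_t)\,\nu_t(a_\theta-Z_i)+\eta\Big(\theta-\frac12\Big)|\Psi|(a_\theta-Z_i)-\frac{\sigma\eta}2\Psi(a_\theta).$$

Let $\theta\in\Theta_i$. Under $\nu_t$, we have $Z_i=1$ exactly when $\pi_t>\theta$. Hence
$$(\theta-\pi_t)(a_\theta-Z_i)=|\theta-\pi_t|\,|a_\theta-Z_i|\ge\frac\gamma4|a_\theta-Z_i|.$$
The middle term of the regret is at least $-\frac32\eta w\gamma$.

Now average over $\theta\sim\mu_i$, and call the resulting regret $R_i^\sigma$. Put $a_i=\int a_\theta\,d\mu_i(\theta)$ and
$$D=\sum_{i=1}^w\sum_{t=0}^w\lambda_t\,\nu_t(|a_i-Z_i|).$$
Maximizing over $\sigma$ and summing over $i$ gives
$$\sum_{i=1}^w\max_\sigma R_i^\sigma\ge\frac\gamma8D-\frac32\eta w^2\gamma+\frac\eta2\sum_{i=1}^w|\Psi(a_i)|.\tag{B.1}$$

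To bound the last sum, let $g=1+2\sum_i(-1)^ia_i$. Since $1\ge a_1\ge\dots\ge a_w\ge0$, we have $|g|\le1$. Under $\nu_t$ we have $1+2\sum_i(-1)^iZ_i=(-1)^t$, and therefore
$$(-1)^t\nu_t(g)\ge1-2\sum_i\nu_t(|a_i-Z_i|).$$
Together with (4.1), this gives $\Psi(g)\ge1-2D-\frac12$. Since $\Psi(1)=0$, it follows that $\sum_i|\Psi(a_i)|\ge\frac14-D$.

Substitute this into (B.1). The terms in $D$ cancel because $\eta=\gamma/4$, leaving
$$\sum_{i=1}^w\max_\sigma R_i^\sigma\ge\frac\eta8-\frac\eta{16}=\frac\eta{16}.$$
Hence some $R_i^\sigma$ is at least $\eta/(16w)=1/(1536w^3)$. Finally, $\mathrm{OE}_{P^\sigma}(p)\ge R_i^\sigma$. $\square$

*Proof of Theorem 2.* Write $w=81^L$. We may assume that $k\ge1$ and that $h$ is multilinear. Put $H(u)=h((1+u)/2)$, with the map applied coordinatewise. By multilinearity, $|H|\le1$ on $[-1,1]^w$.

Let $\Delta_t=h(s_t)-h(s_{t-1})$. The derivative $\partial_tH$ does not depend on coordinate $t$. It equals $\Delta_t/2$ when the earlier coordinates are $+1$ and the later ones are $-1$.

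**Step 1, a bound on the gradient:** Let $u\in\mathbb C^w$ have $\max_j|u_j|\le3$. The polynomial
$$F(\alpha,\beta)=H\big((\alpha\operatorname{Re}u+\beta\operatorname{Im}u)/6\big)$$
is bounded by one on $[-1,1]^2$ and has degree at most $k$ in each variable. Applying Theorem 5 once in each variable gives $|H(u)|=|F(6,6\mathrm i)|\le13^{2k}=169^k$.

Now suppose that $\max_j|u_j|\le2$. Choose unit complex numbers $d_t$ with $d_t\,\partial_tH(u)=|\partial_tH(u)|$. Cauchy's estimate for $\zeta\mapsto H(u+\zeta d)$ on the unit disc gives
$$\sum_{t=1}^w|\partial_tH(u)|\le169^k.\tag{B.2}$$

**Step 2, a random input:** Identify $1,\dots,w$, from left to right, with the leaves of the complete $81$-ary tree of depth $L$. Give each non-root node $v$ an independent variable $\xi_v$, uniform on the unit circle. Writing $v^-$ for the parent of $v$, define
$$W_{\mathrm{root}}=0,\qquad W_v=W_{v^-}+\xi_v\,\mathbf 1\{|W_{v^-}|\le1\}.$$
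All values have modulus at most two, so (B.2) applies to the vector $W$ of leaf values.

Fix a leaf $t$, with path $v_0,\dots,v_L=t$ from the root. Let $\mathcal S$ be the set of the $N=80L$ siblings of $v_1,\dots,v_L$. Every leaf $j\ne t$ lies in the subtree of exactly one node $v(j)\in\mathcal S$. Let $\mathcal A$ be generated by the variables $\xi_v$ on the path and in $\mathcal S$. We claim that
$$\mathbb E[\partial_tH(W)\mid\mathcal A]=\partial_tH\big((W_{v(j)})_{j\ne t}\big).\tag{B.3}$$

To see this, integrate out the variables at the strict descendants of $\mathcal S$, one level at a time, starting with the deepest. At each stage the integrand is a polynomial in the variables being integrated, without complex conjugates, because each stopping indicator that remains depends only on other variables. Since $\mathbb E\xi_v^r=0$ for $r\ge1$, integrating is the same as setting those variables to zero. This replaces each affected value by the value at its parent. Repeating the step proves (B.3).

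**Step 3, recovering the sorted string:** Let $E_t$ be the event that $|W_{v_a}|\le1$ for all $a<L$. It depends only on the variables on the path. If $0<|z|\le1$, then $|z+\xi|\le1$ whenever the angle between $\xi$ and $-z$ is at most $\pi/3$. If $z=0$, this always holds. Hence $\mathbb P(E_t)\ge3^{-L}$.

Condition on path variables for which $E_t$ holds. Then $W_v=W_{v^-}+\xi_v$ for all $v\in\mathcal S$. The right side of (B.3) is therefore a polynomial $G$ of degree at most $k-1$ in the $N$ independent variables $(\xi_v)_{v\in\mathcal S}$. The monomials are orthonormal and have modulus one. So every coefficient of $G$ has modulus at most $\mathbb E|G|$, where the expectation is over these $N$ variables.

Evaluate $G$ at $\xi_v=1-W_{v^-}$ for siblings to the left of the path, and at $\xi_v=-1-W_{v^-}$ for siblings to the right. These arguments have modulus at most two, and the resulting value is $\Delta_t/2$. Since $G$ has at most $\binom{N+k}k$ monomials,
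$$|\Delta_t|\le2^k\binom{N+k}k\,\mathbb E|G|.$$
By (B.3) and Jensen's inequality, it follows that
$$\mathbb E|\partial_tH(W)|\ge\frac{3^{-L}|\Delta_t|}{2^k\binom{N+k}k}.$$

**Step 4, summing:** The binomial theorem gives $\binom{N+k}k(1/81)^k(80/81)^N\le1$, and so $\binom{N+k}k\le81^ke^L$. Sum the previous display over $t$ and apply (B.2):
$$\sum_{t=1}^w|\Delta_t|\le(3e)^L(2\cdot81\cdot169)^k\le9^L\,3^{10k}=3^{10k}\sqrt w.\qquad\square$$

## C Proofs for Section 5

*Proof of Lemma 4.* For $T\subseteq\{1,\dots,w\}$, let
$$c_T=\sum_z\psi(z)\prod_{i\in T}(2z_i-1),\qquad S_J(T)=\{(i,j_i):i\in T\}.$$
By Lemma 3, $c_T=0$ when $|T|\le k$, and $|c_T|\le5/4$ always.

Conditioning on $Z^J=z$ fixes $\omega_{ij_i}=e_i(2z_i-1)$ and leaves the other coordinates uniform. Hence
$$\Psi_J(\phi)=\sum_z\psi(z)\,\mathbb E[\phi\mid Z^J=z]=\sum_Tc_T\,\hat\phi(S_J(T))\prod_{i\in T}e_i.$$
Averaging the square over the signs gives $\sum_Tc_T^2\,\hat\phi(S_J(T))^2$.

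A given set $S$ can equal $S_J(T)$ for at most one $T$. It does so with probability at most $b^{-|S|}$ over the choice of columns. Since $c_T^2\le2$, the claim follows. $\square$

For the two remaining proofs we fix the parameters as follows. In the lower bounds, take
$$k=\Big\lfloor\frac{\log_3(1/\epsilon)}{79}\Big\rfloor\ge1,\qquad w=3^{24k},\qquad b=\Big\lfloor\frac K{2w}\Big\rfloor.$$
Then $w\le\epsilon^{-1/3}$ and $4w\le\epsilon^{-1/2}$, and
$$\frac1{1536w^3}>\epsilon,\qquad b\ge\frac K{4w}\ge K\sqrt\epsilon,\qquad k+1\ge\frac{\log_3(1/\epsilon)}{79}.\tag{C.1}$$
In the upper bounds, take
$$k'=\lceil\log_{4/3}(2/\epsilon)\rceil,\qquad m=\lceil2/\epsilon\rceil,\qquad\tau=\epsilon\,2^{-k'-4}.$$
By Theorem 1, tables of order $k'$ with accuracy $\tau$ give error at most $\epsilon$. They have at most $M'=2(2K+1)^{k'}$ entries. Also $1/\tau=\epsilon^{-O(1)}$ and $5k'\le1/\epsilon$.

*Proof of Theorem 3.* The tables of order $k'$ prove the first claim.

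For the second, take any $\phi_1,\dots,\phi_M$ with $M\le b^{k+1}/32$. Let $V$ be the space of functions on $\Omega$ spanned by the affine functions and the differences $\phi_r(\cdot,1)-\phi_r(\cdot,0)$. Choose an orthonormal basis of $V$ consisting of $1$, the coordinates $\omega_{ij}$, and at most $M$ further functions $v_r$. Put
$$u_J=\sum_r\Psi_J(v_r)\,v_r.$$
By Lemma 4 and Parseval's identity,
$$\mathbb E_J\|u_J\|_2^2\le2Mb^{-k-1}\le\frac1{16}.$$
Fix a key with $\|u_J\|_2\le1/4$, and define
$$\Psi(\omega)=\Psi_J(\omega)-2^{-wb}u_J(\omega).$$

Lemma 4 shows that every $\Psi_J$ annihilates the affine functions. Therefore $\Psi$ annihilates all of $V$, including $1$ and each $Z_i^J$. Moreover, $\|\Psi-\Psi_J\|_1\le\|u_J\|_2\le1/4$. So $\Psi$ satisfies (4.1).

Let $P^\pm$ be the distributions from Lemma 2. By (4.2),
$$\mathbb E_{P^+}\phi_r-\mathbb E_{P^-}\phi_r=\eta\,\Psi\big(\phi_r(\cdot,1)-\phi_r(\cdot,0)\big)=0\quad\text{for all }r.$$
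By (C.1), no predictor has error at most $\epsilon$ under both. Finally, $b\ge K\sqrt\epsilon\ge\sqrt K$, so $b^{k+1}/32\ge K^{(k+1)/4}$. This gives the stated bound. $\square$

*Proof of Theorem 4.* The lower bound uses hypercontractivity in the manner of Gavinsky et al. (2007). For each key, let $P_J^\pm$ be given by Lemma 2 with $\Psi=\Psi_J$.

No predictor has error at most $\epsilon$ under both $P_J^+$ and $P_J^-$. So, for every $J$, the two laws of the transcript of a successful protocol, including the shared randomness, are at total variation distance at least $1/3$.

Condition on the shared randomness and fix one party, with message density $Q$. By (4.2), the distance between the two laws of its message is
$$d_J=\frac\eta2\int\big|\Psi_J\big(Q(o\mid\cdot,1)-Q(o\mid\cdot,0)\big)\big|\,do.$$

Put $\rho=1/B$. By (C.1), $b/B\ge(K/B)\sqrt\epsilon\ge\sqrt{K/B}\ge1$. Therefore $b^{-|S|}\le(B/b)^{k+1}\rho^{|S|}$ whenever $|S|>k$. Lemma 4 and Theorem 6 now give, for every $\phi$,
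$$\mathbb E_J|\Psi_J(\phi)|\le\sqrt2\,(B/b)^{(k+1)/2}\,\|\phi\|_{1+\rho}.$$

Let $Q^*(o)=\max_{x,y}Q(o\mid x,y)$, and let $\bar Q_y(o)$ be the average of $Q(o\mid\omega,y)$ over $\omega\in\Omega$. Since $\int\bar Q_y=1$, Hölder's inequality gives
$$\int\|Q(o\mid\cdot,y)\|_{1+\rho}\,do\le\int Q^*(o)^{\frac\rho{1+\rho}}\,\bar Q_y(o)^{\frac1{1+\rho}}\,do\le2^{\frac{B\rho}{1+\rho}}\le2.$$
Combining the last three displays,
$$\mathbb E_J\,d_J\le2\sqrt2\,\eta\,(B/b)^{(k+1)/2}\le\tfrac13(B/b)^{(k+1)/2}.$$

The messages are independent given the shared randomness, and total variation is subadditive over products. Averaging over $J$ and the shared randomness yields
$$n\ge(b/B)^{(k+1)/2}\ge(K/B)^{(k+1)/4}.$$
Together with (C.1), this proves the first claim.

For the second claim, assign $O(\tau^{-2}\log M')$ parties to each entry of the tables of order $k'$. Each party sends the corresponding indicator through randomized response with privacy parameter one. By Hoeffding's inequality, all entries are estimated within $\tau$ with probability at least $2/3$. This uses $K^{O(\log(1/\epsilon))}$ one-bit messages. It also settles the case $B<2k'$, where $K\le(K/B)^2$.

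If $B\ge2k'$, split the predictors into at most $5k'K/B\le(K/B)^2$ blocks, each of size at most $\lfloor(B-1)/k'\rfloor$. For each $k'$-tuple of blocks, let $O(\tau^{-2}\log M')$ parties send $Y$ and the predictions in those blocks. Every table entry is covered by some tuple, so Hoeffding's inequality applies again. The number of parties is $(K/B)^{O(\log(1/\epsilon))}\log K$. $\square$

## D Auxiliary results

We used two classical inequalities.

**Theorem 5 (Bernstein).** *If a univariate polynomial $F$ has degree at most $k$ and $|F|\le1$ on $[-1,1]$, then $|F(\zeta)|\le(2|\zeta|+1)^k$ for all $\zeta\in\mathbb C$.*

Indeed, the polynomial $u^kF((u+u^{-1})/2)$ is bounded by one on the unit circle, and hence on the unit disc. Every $\zeta$ equals $(u+u^{-1})/2$ for some $0<|u|\le1$, and this $u$ satisfies $|u|^{-1}\le2|\zeta|+1$.

**Theorem 6 (Bonami's hypercontractive inequality; see O'Donnell, 2014, Chapter 9).** *For every $\phi:\{\pm1\}^N\to\mathbb R$ and $\rho\in[0,1]$,*
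$$\sum_S\rho^{|S|}\hat\phi(S)^2\le\|\phi\|_{1+\rho}^2.$$
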